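# Reflection, Refraction, and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflective Hamiltonian Monte Carlo (RHMC) approximates the motion of a particle that reflects or refracts at the jumps of a potential. We show that, in the worst case, no integrator can follow this motion efficiently in high dimensions. Our potentials on $\mathbb R^d$ consist of a standard quadratic, a known unit step across each coordinate hyperplane, and an unknown perturbation with any fixed number of bounded derivatives. For large $d$ and $d\le N\le\exp(d^{c})$, every randomized algorithm making $N$ derivative queries misses the position at time one by $\sqrt d/(\log N)^{O(1)}$ on some such potential. This holds with probability $0.99$ from a stationary start. Without the steps, leapfrog has error $O(\sqrt d/N)$. We also show that $\exp(O(d\log d))$ steps of RHMC give unit accuracy, so the optimal cost of unit accuracy is $\exp(d^{\Theta(1)})$. The lower bound concerns trajectories and not sampling: $O(d)$ steps already give RHMC a high acceptance rate.

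## 1 Introduction

Hamiltonian Monte Carlo generates proposals by simulating a mechanical system [8]. If the potential has jumps, the system reflects or refracts at them. Pakman and Paninski [11] solved this motion exactly for piecewise Gaussian targets. Afshar and Domke [1] handled general piecewise smooth targets with affine boundaries by building both effects into the leapfrog method. Their algorithm, RHMC, is motivated by the expectation that it follows the true dynamics more closely than ordinary leapfrog.

There seems to be ample room to improve its accuracy. Leapfrog loses an order at a boundary [3, 6]. Tao and Jin [12] give integrators of arbitrarily high order for step potentials, along trajectories whose impacts are nondegenerate, and Tran and Kleppe [13] build samplers on numerical solutions of such dynamics. Degenerate impacts have probability zero at stationarity. One might therefore expect a good integrator to track a typical trajectory at a cost polynomial in the dimension.

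The known theory for smooth problems points the same way. Optimal errors for initial value problems decay as powers of the number $N$ of queries [5]. The closest lower bound we know is due to Cao, Lu and Wang [2], who show that the optimal strong error for underdamped Langevin dynamics with a smooth, strongly convex potential has order $\sqrt d\,N^{-3/2}$.

In this paper, we show that refraction rules out every worst-case error bound of the form $d^{a}N^{-b}$ with $b>0$. The boundaries are the coordinate hyperplanes, all jumps equal one, and the smooth part of the potential is nearly quadratic. Even so, polynomially many queries leave a worst-case error of $\sqrt d/\operatorname{polylog}(d)$ from a stationary start (Theorem 1). For comparison, always answering zero has error $O(\sqrt d)$. We also prove an exponential upper bound for RHMC itself (Theorem 2).

The cause is a coordinate that barely clears its step. The time it spends on top depends very sharply on its energy. Such coordinates are rare, but in high dimensions there is a steady supply of them. We construct a weak interaction that passes an error from each one to the next, doubling it $K$ times in unit time with only $K^{O(1)}$ coordinates.

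Two ingredients have precedents. Hiding a small bump between the queries is a classical device [2, 10]. The idea that rare particles near a separatrix can sustain chaos through a mean field appears in the physics literature on smooth systems [4]. The main work here is to prove that the amplification is exponential in a power of the dimension, and that cancellations do not interrupt it.

## 2 Exact Dynamics and the Query Model

Fix an integer $r\ge2$. Let $\mathcal F$ be the set of smooth $f:\mathbb R^d\to\mathbb R$ such that, everywhere, $|\partial_jf|\le\frac12$ for all $j$ and $\|D^kf\|_{\rm op}\le\frac12$ for $2\le k\le r$. Consider

$$U(\mathbf q)=\tfrac12\|\mathbf q\|^2+f(\mathbf q)+\sum_{j=1}^d\mathbf 1[q_j>0],\qquad P_f(\mathbf q,\mathbf p)\propto e^{-U(\mathbf q)-\|\mathbf p\|^2/2}.\tag{1}$$

We call each coordinate a *particle*. Away from the steps, $\ddot{\mathbf q}=-\mathbf q-\nabla f(\mathbf q)$. A particle that reaches zero from the left with speed $v$ reflects if $v^2\le2$, and otherwise continues with speed $\sqrt{v^2-2}$. One that reaches zero from the right continues with speed $\sqrt{v^2+2}$.

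As with billiards, this flow is defined for almost every initial state and preserves $P_f$ (see [9, 12] for volume preservation). Under $P_f$, the conditional density of one position given the others lies between $ce^{-x^2}$ and $Ce^{-x^2/4}$.

An *algorithm* knows the form (1) and receives an initial state drawn from $P_f$. It makes $N$ adaptive queries, each returning the value and all derivatives of $f$ at one point, and outputs an estimate $\hat{\mathbf q}$ of $\mathbf q(1)$. Randomness, arithmetic and boundary detection are free. RHMC and the integrators of [12] are algorithms in this sense.

## 3 A Weakly Coupled Block

### 3.1 The Potential

The hard target will consist of independent blocks of $n$ particles. Let $K$ be a large power of two, let $\nu\ge2$ be an integer, and set

$$\ell=K^{-1},\quad\gamma=K^{-9},\quad R=K^{28}-1,\quad n=K^{28\nu},\quad\rho=n^{-1/4},\quad s^2=K^5/n.$$

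Constants $c,C>0$ may depend on $r$ and $\nu$. We write $O^*(x)$ for a quantity bounded by $CK^a|x|$, where $a$ is an absolute constant that does not depend on $\nu$. Only finitely many such estimates occur. We fix $\nu=\nu(r)$ so large that $n\ge K^{2r+60}$ and every $O^*(\rho)$ below tends to zero. Then we take $K$ sufficiently large.

We need vectors $\sigma_1,\dots,\sigma_n\in\{\pm1\}^R$ such that, for $i\ne j$ and every unit vector $\xi$,

$$\sum_j\sigma_j=0,\qquad\frac1n\sum_j\sigma_j\sigma_j^\top=I,\qquad\frac1n\sum_j\langle\sigma_j,\xi\rangle^4\le3,\qquad|\langle\sigma_i,\sigma_j\rangle|\le2\nu K^{14}.\tag{2}$$

A dual BCH code provides them [7]. Over the field with $K^{28}$ elements, take the vectors $((-1)^{\operatorname{Tr}g(x)})_{x\ne0}$ for $g(x)=\sum_{i=1}^{\nu}c_ix^{2i-1}$. Any four entries of a random codeword are independent uniform signs, which gives the first three properties. The last follows from the Carlitz–Uchiyama bound $|\sum_x(-1)^{\operatorname{Tr}g(x)}|\le(2\nu-2)K^{14}$ for $g\neq0$.

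Fix a smooth $\psi:\mathbb R\to[0,1]$ supported on $[0,1]$, with $\psi'>0$ on $(0,\frac12)$. Put $\phi(x)=\psi(x/\ell+3)$, and call $[-3\ell,-2\ell]$ the *window*. Fix also a smooth nondecreasing $\chi_0$ that equals $x/2$ for $x\le1$ and is constant for $x\ge4$. Define

$$\mathbf u(\mathbf q)=\frac1{\sqrt n}\sum_j\sigma_j\phi(q_j),\qquad\chi(\mathbf u)=K^{32}\chi_0\big(\|\mathbf u\|^2/K^{32}\big),$$

$$W(\mathbf q)=\gamma\chi(\mathbf u(\mathbf q)),\qquad f_0(\mathbf q)=s\sum_jq_j+W(\mathbf q).$$

Thus particles interact only while they are in the window.

Finally, let $B\ge n$ and $1\le J\le B$ be integers. A second potential adds one small bump to the first coordinate:

$$f_J(\mathbf q)=f_0(\mathbf q)+B^{-r-1}\psi(10Bq_1-J+1).$$

The $B$ possible bumps lie in $0\le q_1\le\frac1{10}$, and their supports have disjoint interiors.

**Lemma 1.** *We have $\partial_jW=O^*(\rho^2)$ and $\|D^kW\|_{\rm op}\le CK^{-7}$ for $2\le k\le r$. Any sum of copies of $f_0,\dots,f_B$ on disjoint blocks belongs to $\mathcal F$.*

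*Proof.* For $k\ge1$, we have $\|D^k\chi\|\le CK^{16(2-k)}$. Also $\|\partial_j\mathbf u\|\le CK\sqrt{R/n}$, which proves the first claim. By (2), $\|D\mathbf u\|\le CK$. For $2\le k\le r$, the triangle inequality gives $\|D^k\mathbf u\|\le CK^k\sqrt{R/n}\le CK^{-16}$. The chain rule now gives $\|D^kW\|\le C\gamma K^2$. The first $r$ derivatives of a bump are $O(1/B)$, and summing over disjoint blocks preserves operator norm bounds of order at least two. ∎

### 3.2 Two Trajectories

Draw one state of the block from $P_{f_0}$. Evolve it under $f_0$ (the *first run*) and under $f_J$ (the *second run*, marked with tildes). Between boundary events, the first run satisfies

$$\ddot q_j=-q_j-s-\phi'(q_j)a_j(t),\qquad a_j=\frac{\gamma}{\sqrt n}\langle\sigma_j,\nabla\chi(\mathbf u)\rangle=O^*(\rho^2).\tag{3}$$

Away from the bump, the second run satisfies the same equation with $\tilde a_j$. Hence, between events and for times up to one, each particle follows a solution of $\ddot q=-q$ to within $O^*(\rho^2)$ in position and velocity.

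The *energy* of a particle left of the step is $\frac12p^2+\frac12(q+s)^2-\frac12s^2$. We denote its initial value by $e_j$. A *hit* is an arrival at the step from the left, and a *departure* is an exit from the step towards the left. Solving the harmonic motion on top of the step shows that a hit with energy $E$ is followed by a departure, at the same speed, after a delay

$$\tau(E)=2\arctan\frac{\sqrt{2(E-1)_+}}{s}.$$

Consequently,

$$\tau(E)\ge\frac\pi2\ \text{ if }E\ge1+\frac{s^2}2,\qquad\tau'(E)\ge\frac1{s^2}\ \text{ if }1<E\le1+\frac{s^2}2.\tag{4}$$

We distinguish three kinds of particles.

**The seed.** The *seed event* is that $(q_1(0),p_1(0))\in[\frac1{10},\frac15]\times[-2,-1]$. Its probability is at least an absolute constant $2c_0>0$. On this event, particle 1 departs in the first run at a time $b_1\le\frac15$, with speed $v_1\in[1,3]$. In the second run it crosses the bump and departs with the same speed at time $\tilde b_1=b_1+\theta_1$. Integrating the reciprocal speed across the bump gives

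$$cB^{-r-2}\le\theta_1\le CB^{-r-2}\le\rho.\tag{5}$$

**Marginal particles.** These start left of the step with $|e_j-1|\le\rho$. Suppose one hits in both runs during $[0,1]$. Its two hitting times and speeds then differ by $O^*(\rho^2)$. Let $E_j,\tilde E_j$ be its energies at the hits, $b_j,\tilde b_j$ its departure times, and $v_j$ its departure speed in the first run. Put

$$\theta_j=\tau(\tilde E_j)-\tau(E_j).$$

The remaining marginal particles hit in neither run before time $\frac34$. For them, put $\theta_j=0$ and $b_j=\tilde b_j=\infty$.

**Ordinary particles.** These are all the others. If one starts on the left with $e_j<1-\rho$, any hit in either run is a reflection. If $e_j>1+\rho$, any hit is a refraction with no return before time one.

Our aim is to prove rapid growth of

$$X(t)=\max\{|\theta_j|:\ j\text{ is marginal or the seed},\ b_j\le t\},\qquad\max\emptyset=0.$$

## 4 Typical Initial States

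A *probe* is a marginal particle that starts left of the window and reaches it at a time $\alpha_j\in(0,\frac12]$. Until then it neither feels nor exerts any interaction.

Arrival time and energy are canonical coordinates, so $dq\,dp=d\alpha\,de$. Condition on the identities and arrival times of the probes, and on the initial states of all other particles. The probe energies are then independent on $[1-\rho,1+\rho]$, with density proportional to $e^{-e}$. This density equals

$$\frac{1+O(\rho)}{2\rho}.\tag{6}$$

Divide $(0,\frac12]$ into *slots* $(\alpha,\alpha+\rho]$, where $\alpha$ is a multiple of $\rho$.

**Lemma 2.** *With probability $1-O(1/K)$, the following hold.*

1. *In both runs, $\|\mathbf u\|\le K^{16}$ throughout $[0,1]$.*
2. *There are at most $K\rho n$ marginal particles. At most $K^6$ particles hit during $[0,1]$, in either run, with energy in $(1,1+s^2)$.*
3. *For every slot and every $\xi\in\mathbb R^R$, at least $cn\rho^2$ probes arriving in that slot satisfy $|\langle\sigma_j,\xi\rangle|\ge\|\xi\|/2$.*

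*Proof.* The densities $P_{f_0}$ and $P_{f_J}$ agree within a factor of two. Expectation bounds obtained from stationarity therefore hold for both runs.

(1) If $W$ is omitted, the particles are i.i.d., and (2) gives $\mathbb E\|\mathbf u\|^2\le R$. Reweighting by $e^{-W}$, a nonincreasing function of $\|\mathbf u\|$, cannot increase this expectation. Since the momenta are independent standard normals, $\mathbb E\|\dot{\mathbf u}\|^2\le CK^2R$ at each time. Thus $\mathbb E\sup_{t\le1}\|\mathbf u\|\le CK^{15}$, and Markov's inequality applies.

(2) Each particle is marginal with probability $O(\rho)$. A particle that hits during $[t,t+\ell]$ with energy in $(1,1+s^2)$ lies, at time $t$, in a phase space region of area $O(\ell s^2)$. Summing over $K$ intervals and $n$ particles, the expected number of such hits is $O(ns^2)=O(K^5)$. Apply Markov's inequality again.

(3) With probability $1-O(1/K)$, at most $n/100$ particles start in the window. Condition on this set. The other particles are i.i.d., and each is a probe in a given slot with the same probability $\pi_0\asymp\rho^2$. For $k=0,2,4$, the tensor

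$$\frac1{n\pi_0}\sum_{\text{probes in the slot}}\sigma_j^{\otimes k}$$

has variance at most $R^k/(n\pi_0)$ in Frobenius norm. So, except with probability $O(R^4/(n\rho^3))=O(1/K)$, all these tensors are within $0.01$ of their means in all slots. Here we increase $\nu$ if necessary.

Give each probe in a slot weight $1/(n\pi_0)$, and let $\|\xi\|=1$. The total weight is at most $1.01$. By (2) and Cauchy–Schwarz, the weighted second moment of $\langle\sigma_j,\xi\rangle$ is at least $1-\sqrt{0.03}-0.01>0.8$. The fourth moment is at most $3.01$. Probes with $|\langle\sigma_j,\xi\rangle|\ge\frac12$ therefore contribute at least $\frac12$ to the second moment. By Cauchy–Schwarz, their weight is at least $\frac1{13}$. ∎

## 5 Error Amplification

A delay error $\theta$ in a departing particle will change the energy of an incoming probe by about $\gamma K\sqrt R\,\theta/n=K^6\theta/n$. Refraction can multiply this by $s^{-2}=n/K^5$. We first control the response of the other particles, and then show that suitable probes are always available.

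### 5.1 Reflection and Linear Response

Define

$$Y(t)=\sum_j\sigma_j\big(\phi(\tilde q_j(t))-\phi(q_j(t))\big),\qquad D(t)=\sup_{t'\le t}\|Y(t')\|.$$

When Lemma 2(1) holds, $\chi$ is quadratic along both runs, so

$$\tilde a_j-a_j=\frac\gamma n\langle\sigma_j,Y\rangle.\tag{7}$$

We now define a prediction $\hat Y$ of $Y$ on the seed event. For a marginal particle or the seed, put

$$g_j(t)=v_j\cos(t-b_j)\,\phi'\big(-v_j\sin(t-b_j)\big)\quad\text{for }t\ge b_j,$$

and $g_j(t)=0$ otherwise. For an ordinary particle, let $y_j^0(t)=q_j(0)\cos t+p_j(0)\sin t$, and write $\Phi(y)=\phi(-|y|)$. Put $h_j=0$ if the particle does not meet the window during $[0,1]$. Otherwise put

$$h_j(t)=\begin{cases}\phi'(y_j^0(t))&\text{if it starts on the left with }e_j>1+\rho,\\ \Phi'(y_j^0(t))&\text{if it starts on the left with }e_j<1-\rho,\\ \phi'(-v\sin(t-b))&\text{if it starts on the right and departs at time }b\text{ with speed }v.\end{cases}$$

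Each $h_j$ depends only on the initial state of particle $j$. Set

$$S(t)=\sum_{j\text{ marginal or seed}}\sigma_j\theta_jg_j(t),\qquad G(t,t')=\frac{\sin(t-t')}n\sum_{j\text{ ordinary}}h_j(t)h_j(t')\sigma_j\sigma_j^\top.$$

Let $\hat Y$ solve

$$\hat Y(t)=S(t)-\gamma\int_0^tG(t,t')\hat Y(t')\,dt'.\tag{8}$$

By (2), $\gamma\|G\|\le CK^{-7}$, so the solution exists and is unique.

**Lemma 3.** *Suppose that the seed event and the conclusions of Lemma 2 hold, and that*

$$\|\tilde{\mathbf q}(1)-\mathbf q(1)\|\le\rho/10.\tag{9}$$

*Then $X(\frac12)\le\rho$, and at most $K^6+1$ particles have $b_j\le\frac12$ and $\theta_j\ne0$. Moreover, for $t\le\frac12$,*

$$D(t)=O^*(X(t)),\qquad\|Y(t)-\hat Y(t)\|=O^*(\rho X(t)),\qquad\|\hat Y(t)-S(t)\|\le CK^{14}X(t).\tag{10}$$

*Proof.* **Delays.** A marginal particle departing at time $b\le1$ with speed $v$ ends at $-v\sin(1-b)+O^*(\rho^2)$. If it has hit but not departed by time one, it ends at a nonnegative position. Since $v\ge1$ and $\cos1>\frac12$, whenever $\min(b_j,\tilde b_j)\le\frac12$ we have

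$$|\tilde q_j(1)-q_j(1)|\ge\tfrac12\min\big(|\tilde b_j-b_j|,\tfrac12\big)-O^*(\rho^2).$$

By (9), $|\tilde b_j-b_j|\le\rho/2$, and hence $|\theta_j|\le\rho$. Both delays are then below one. If $\theta_j\neq0$, then by (4) one of the two energies lies in $(1,1+s^2)$. Lemma 2(2) and (5) give the first two claims.

**Comparison without a step.** Let $y,\tilde y$ solve the scalar equation (3), with coefficients $a_j,\tilde a_j$ and with the step ignored. Their difference $\eta=\tilde y-y$ satisfies

$$\ddot\eta+\eta=-\phi'(\tilde y)(\tilde a_j-a_j)+O^*(\rho^2)\eta.\tag{11}$$

If the initial data agree, then (7) and variation of constants give

$$|\eta(t)|+|\dot\eta(t)|=O^*(D(t)/n).\tag{12}$$

**Ordinary particles.** We claim that

$$\phi(\tilde q_j(t))-\phi(q_j(t))=-h_j(t)\int_0^t\sin(t-t')h_j(t')(\tilde a_j-a_j)(t')\,dt'+O^*(\rho D(t)/n).\tag{13}$$

If the particle never meets the window, its two trajectories coincide. If it starts on the right, they coincide until departure, after which (11) applies. If it starts on the left with $e_j>1+\rho$, ignoring the step does not change its values of $\phi$. In these last two cases, (13) follows from (11) and (12) on replacing each trajectory by its sinusoid, which is within $O^*(\rho^2)$.

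For a reflecting particle that meets the window, unfold each trajectory by changing its sign at the reflection. This gives

$$\ddot y=-y+s\operatorname{sgn}y-\Phi'(y)a_j,\qquad\phi(q_j)=\Phi(y).$$

So (11) holds with $\Phi$ in place of $\phi$ and an extra term $s(\operatorname{sgn}\tilde y-\operatorname{sgn}y)$. Both unfolded paths are within $O^*(\rho^2)$, in position and velocity, of the sinusoid $y_j^0$, whose amplitude is at least $\ell$. They therefore have speed at least $\ell/2$ near zero. During $[0,t]$, their signs differ for a total time at most $CK\sup_{[0,t]}|\eta|$. The extra term thus has absolute integral $O^*(\rho^2)\sup_{[0,t]}|\eta|$, and (12) and (13) follow as before.

**Marginal particles and the seed.** We claim that

$$\phi(\tilde q_j(t))-\phi(q_j(t))=\theta_jg_j(t)+O^*\big(D(t)/n+\rho|\theta_j|\mathbf 1[b_j\le t]\big).\tag{14}$$

If $t\le b_j+\ell/2$, neither trajectory has reached the window after departing, and $g_j(t)=0$. The claim then follows from (12), or is trivial for the seed.

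Otherwise, both departures precede $t$. For a marginal particle, (12) shows that the hitting times and speeds differ by $O^*(D(t)/n)$. Hence $\tilde b_j-b_j=\theta_j+O^*(D(t)/n)$, which also holds for the seed. At the later departure, the position difference is $v_j\theta_j$ and the velocity difference is zero, both up to $O^*(D(t)/n+\rho|\theta_j|)$. Applying (11) from that time gives

$$\tilde q_j(t)-q_j(t)=v_j\theta_j\cos(t-b_j)+O^*(D(t)/n+\rho|\theta_j|).$$

Both positions are within $O^*(\rho)$ of $-v_j\sin(t-b_j)$, so (14) follows.

**Summation.** Multiply (13) and (14) by $\sigma_j$ and add. There are at most $K\rho n$ marginal particles, so

$$Y(t)=S(t)-\gamma\int_0^tG(t,t')Y(t')\,dt'+O^*\big(\rho(D(t)+X(t))\big).$$

Also $\|S(t)\|\le(K^6+1)\sqrt R\cdot CKX(t)\le CK^{21}X(t)$. The integral operator has norm at most $CK^{-7}$ in the supremum norm. Absorbing it, and comparing with (8), proves (10). ∎

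### 5.2 Refraction

Let $z_\alpha$ solve $\ddot z=-z-s$ and pass through $-3\ell$ at time $\alpha$, moving right with energy one. Define

$$w(\alpha)=\int_\alpha^{\alpha+\ell}\hat Y(t)\,d\phi(z_\alpha(t)).$$

Call a probe in the slot $(\alpha,\alpha+\rho]$ *aligned* if $|\langle\sigma_j,w(\alpha)\rangle|\ge\|w(\alpha)\|/2$. Call it a *relay* if it is aligned and

$$E_j\in\Lambda:=\big[1+s^2\ell^2/4,\ 1+s^2\ell^2/2\big].$$

A relay has $\ell\le\tau(E_j)\le2\ell$. Group the slots into *cells* $(t_k,t_{k+1}]$, where $t_k=k\ell/32$, keeping only those with $t_k+2\ell\le\frac12$.

**Lemma 4.** *The probability that the seed event holds and some cell contains no relay is $O(1/K)$.*

*Proof.* Let $\mathcal A_k$ record the identities and arrival times of all probes, the initial states of all other particles, and the energies of the probes arriving by time $t_k$. It determines both runs up to $t_k$, apart from the probes that have not yet arrived. The energies of those probes remain independent with density (6). The seed event and the event in Lemma 2(3) belong to $\mathcal A_k$, and we assume that both hold.

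**Alignment is known in advance.** Suppose that a marginal particle contributes to $S$ on $[0,t_k+2\ell]$. Its speed is at most $\frac32$, and the window is at distance $2\ell$ from the step, so $b_j\le t_k+2\ell/3$. At time $t_k$, in both runs, it has therefore either hit already or is approaching the step from within distance $3\ell/2$. No further interaction precedes its departure, so $\mathcal A_k$ determines $\theta_j$, $b_j$ and $v_j$.

It follows that $\mathcal A_k$ determines $S$ on $[0,t_k+2\ell]$. It also determines $G$, and hence $\hat Y$ on that interval. So it determines the set $\mathcal J$ of aligned probes in the cell. By Lemma 2(3), $|\mathcal J|\ge cn\rho\ell$.

**Energies at the step depend smoothly on initial energies.** Fix distinct $i,j\in\mathcal J$, and fix all initial data except $e_i,e_j$. During $[t_k,t_k+2\ell]$, no particle that leaves the window on the right can return to it. Indeed, by (4), a prompt return requires speed below $\frac32$, so the round trip takes at least $8\ell/3$. Particles that are right of the window at time $t_k$ enter it at times and speeds that do not depend on $e_i,e_j$.

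We can therefore replace the first run on this interval by a system without steps. Of the particles initially right of the window, discard those that do not enter it. Start the others on the solutions of $\ddot q=-q-s$ that have the same entry times and speeds. This changes none of the values $\phi(q_l(t))$.

The new system has a $C$-Lipschitz vector field, so its state is a $C$-Lipschitz function of $(e_i,e_j)$. Both probes cross the window during the interval, and

$$E_j-e_j=-\int_{t_k}^{t_k+2\ell}p_j\,\partial_jW\,dt,$$

with the same formula for $i$. Their speeds are at most two. By Lemma 1, the map $(e_i,e_j)\mapsto(E_i,E_j)$ is the identity plus a map of size $O^*(\rho^2)$ and Lipschitz constant $O(K^{-7})$.

**Counting relays.** As $e_j$ ranges over $[1-\rho,1+\rho]$, the range of $E_j$ covers $\Lambda$. Put $\pi_1=|\Lambda|/(2\rho)$. The Lipschitz bounds for the map and its inverse, together with (6), give

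$$\Pr(E_j\in\Lambda\mid\mathcal A_k)\ge(1-CK^{-7})\pi_1,\qquad\Pr(E_i,E_j\in\Lambda\mid\mathcal A_k)\le(1+CK^{-7})\pi_1^2.$$

We have $|\mathcal J|\pi_1\ge cns^2\ell^3=cK^2$. By Chebyshev's inequality, the cell has no relay with conditional probability $O(K^{-2})$. There are at most $16K$ cells, and Lemma 2(3) fails with probability $O(1/K)$. ∎

**Lemma 5.** *If $B\ge n$ and $K\ge100(r+2)\log B$, then for every $1\le J\le B$,*

$$\Pr\big(\|\tilde{\mathbf q}(1)-\mathbf q(1)\|>\rho/10\big)\ge c_0.$$

*Proof.* With probability at least $c_0$, the seed event and the conclusions of Lemma 2 hold, and every cell contains a relay. Suppose that (9) holds as well. We show that

$$b_i\le\tfrac25,\ \theta_i\ne0\quad\Longrightarrow\quad X(b_i+10\ell)>2|\theta_i|.\tag{15}$$

Assume instead that $X(b_i+10\ell)\le2|\theta_i|$. Let $\beta\le b_i+4\ell$ be the time when $-v_i\sin(t-b_i)$ reaches $-3\ell$. The interval $[\beta-\ell/8,\beta-\ell/16]$ contains a cell. Take a relay $j$ in that cell, and let $(\alpha,\alpha+\rho]$ be its slot.

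On $[\alpha,\beta]$, both $z_\alpha(t)$ and $-v_i\sin(t-b_i)$ lie in the left half of the window. So $g_i$ and $\frac d{dt}\phi(z_\alpha)$ are nonnegative there. On the middle third of this interval, both positions are between $\ell/100$ and $3\ell/8$ from the left edge, and both functions are at least $cK$. After $\beta$, the function $g_i$ vanishes. Hence

$$\int_\alpha^{\alpha+\ell}g_i\,d\phi(z_\alpha)\ge cK.$$

The corresponding integral for any other $g_l$ is $O(K)$. By (2) and Lemma 3,

$$|\langle\sigma_i,w(\alpha)\rangle|\ge\big(cKR-CK^6K^{14}K-CK^{14}\sqrt R\big)|\theta_i|\ge cK^{29}|\theta_i|.$$

The three terms come from particle $i$, the rest of $S$, and $\hat Y-S$. It follows that $\|w(\alpha)\|\ge cK^{15}|\theta_i|$.

By (3), $E_j=e_j-\int_\alpha^{\alpha+\ell}a_j\,d\phi(q_j)$, and likewise in the second run. Thus

$$\tilde E_j-E_j=-\int(\tilde a_j-a_j)\,d\phi(\tilde q_j)-\int a_j\,d\big(\phi(\tilde q_j)-\phi(q_j)\big).$$

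By (10) and (12), the last integral is $O^*(\rho^2|\theta_i|/n)$. In the first, $\tilde q_j$ is within $O^*(\rho)$ of $z_\alpha$ in position and velocity. Equations (7) and (10) give

$$\tilde E_j-E_j=-\frac\gamma n\big(\langle\sigma_j,w(\alpha)\rangle+O^*(\rho|\theta_i|)\big).$$

Since $j$ is aligned, $|\tilde E_j-E_j|\ge cK^6|\theta_i|/n=cKs^2|\theta_i|$.

The relay departs by time $\beta+3\ell+2\ell\le b_i+9\ell<\frac12$, so $|\theta_j|\le\rho$ by Lemma 3. Both of its delays therefore lie in $(0,1)$, and the derivative bound in (4) applies between $E_j$ and $\tilde E_j$. Hence $|\theta_j|\ge cK|\theta_i|>2|\theta_i|$. This contradiction proves (15).

Start from the seed and apply (15) $\lfloor K/50\rfloor$ times. The departure times stay at most $\frac25$. By (5) and the assumption on $K$,

$$X(\tfrac12)\ge2^{\lfloor K/50\rfloor}cB^{-r-2}>1.$$

This contradicts Lemma 3, so (9) must fail. ∎

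### 5.3 The Lower Bound

**Theorem 1.** *For every $r\ge2$ there are $A$ and $d_0$ with the following property. Let $d\ge d_0$ and $d\le N\le\exp(d^{1/A})$. For every randomized algorithm making at most $N$ queries, there is an $f\in\mathcal F$ such that, with the initial state drawn from $P_f$,*

$$\Pr\left(\|\hat{\mathbf q}-\mathbf q(1)\|\ge\frac{\sqrt d}{(\log N)^A}\right)\ge0.99.$$

*Proof.* Take $B=N^3$, and let $K$ be the least power of two with $K\ge100(r+2)\log B$. Choose $A$ so that, for large $d$, we have $n\le(\log N)^{A/2}\le\sqrt d$. Form $m=\lfloor d/n\rfloor$ blocks, leaving any remaining coordinates unperturbed. Let $F$ be the sum of $f_0$ over the blocks.

In each block, independently choose a uniform $J\in\{1,\dots,B\}$ and a fair bit. Define $f$ by using $f_J$ in the blocks whose bit is one and $f_0$ elsewhere. By Lemma 1, $f\in\mathcal F$. Since $|f-F|\le dB^{-3}$, the distributions $P_f$ and $P_F$ are within $o(1)$ in total variation. We may therefore draw the initial state from $P_F$.

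Run the algorithm with oracle $F$, and call its output $\hat{\mathbf q}_F$. Its queries and output are independent of the bump locations and the bits. In each block, a query lies in the supports of at most two bumps. So, except with probability $2Nm/B=o(1)$, no query touches a chosen bump, and the output with oracle $f$ is also $\hat{\mathbf q}_F$.

By Lemma 5, the two possible endpoints of each block are more than $\rho/10$ apart with probability at least $c_0$, independently across blocks. In such a block, at least one value of the bit makes the error of $\hat{\mathbf q}_F$ exceed $\rho/20$. With probability $1-o(1)$, this error occurs in at least $c_0m/4$ blocks. The total error is then at least

$$\frac\rho{20}\sqrt{\frac{c_0m}4}\ge c\sqrt d\,n^{-3/4}\ge\frac{\sqrt d}{(\log N)^A}.$$

Averaging over the random choice of $f$ gives a fixed $f$ with the stated property. ∎

The hard potentials satisfy $\|\nabla^2f\|=O((\log N)^{-7})$. The condition number of their smooth part therefore tends to one.

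## 6 Comparison with Leapfrog Dynamics

Take $L$ leapfrog steps of size $\epsilon=1/L$, and write $V=\frac12\|\mathbf q\|^2+f$. If the steps are removed from (1), the vector field is $\frac32$-Lipschitz and has size $O(\sqrt d)$ at typical states. The usual Grönwall estimate then gives error $O(\sqrt d/L)$ for every $f\in\mathcal F$.

With the steps present, RHMC performs each position update exactly, including reflections and refractions. This map preserves volume [1, Theorem 1].

**Theorem 2.** *There is an absolute constant $C_1$ such that the following hold for all large $d$, all $f\in\mathcal F$, and an initial state drawn from $P_f$.*

1. *RHMC rejects its proposal with probability at most $C_1d/L$.*
2. *If $L\ge d^{C_1d}$, then with probability at least $0.99$ its proposed position is within $d^{C_1d}/L$ of $\mathbf q(1)$.*

*Proof.* (1) For a volume preserving bijection, the rejection probability $\mathbb E(1-e^{-\Delta H})_+$ equals the total variation distance between $P_f$ and its image. By the triangle inequality, it is at most $L\,\mathbb E|\Delta H_1|$, where $\Delta H_1$ is the energy error of one step.

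Let $\mathbf p^+$ and $\mathbf p^-$ be the momenta at the start and end of the position update $\mathbf q\to\mathbf q'$. That update conserves kinetic energy plus the step potential, so

$$\Delta H_1=V(\mathbf q')-V(\mathbf q)-\frac\epsilon2\big(\nabla V(\mathbf q)\cdot\mathbf p^++\nabla V(\mathbf q')\cdot\mathbf p^-\big)+\frac{\epsilon^2}8\big(\|\nabla V(\mathbf q')\|^2-\|\nabla V(\mathbf q)\|^2\big).$$

Put $m_j=1+|q_j|+|p_j|$. Particle $j$ has speed at most $Cm_j$, and meets its step only if $|q_j|\le C\epsilon m_j$. Taylor's theorem gives

$$|\Delta H_1|\le C\sum_jm_j^2\big(\epsilon^2+\epsilon\mathbf 1[|q_j|\le C\epsilon m_j]\big).$$

By the density bound in Section 2, the expectation is $O(d\epsilon^2)$.

(2) Consider the exact trajectory on $[-1,2]$. At stationarity, each particle meets its step with incoming speed in $dv$ at rate at most $Cve^{-v^2/2}dv$. By this bound and conservation of energy, the following hold with probability at least $0.995$:

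- $\|\mathbf q\|,\|\mathbf p\|\le d$ throughout;
- there are at most $Cd$ events;
- every incoming speed satisfies $v>2/d$ and $|v^2-2|\ge d^{-2}$.

We exclude three further possibilities, each of probability $O(1/d)$.

- *Some particle has $|q_j|\le d^{-2}$ and $|p_j|\le1/d$ during $[0,1]$.* It would stay within twice these bounds for time $1/(4d)$. The expected total time that particles spend there is $O(d^{-2})$.
- *Two particles are within $d^{-4}$ of zero at the same time in $[0,1]$.* They would stay within $2d^{-4}$ for time $d^{-5}$. The expected total time that pairs spend there is $O(d^{-6})$.
- *Some particle is within $d^{-4}$ of zero at time $0$ or $1$.*

Call a maximal subinterval of $[0,1]$ on which some $|q_j|\le d^{-4}$ an *encounter*. The encounters are disjoint. In each one, the particle has speed at least $1/d$ and undergoes exactly one event.

Interpolate RHMC along its position updates, and let $\mathcal E$ be its phase space error plus $d\epsilon$. While the position error is below $d^{-4}$, numerical events can occur only during an encounter, and only for the particle involved. Apart from events, the exact and numerical momentum increments differ by at most $C$ times the integrated position error, plus a quadrature error $O(d\epsilon)$. So $\mathcal E$ grows by at most a constant factor between consecutive encounters.

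Suppose $\mathcal E\le d^{-10}$ at the start of an encounter. The two arrival times and incoming speeds differ by $O(d\mathcal E)$. The squared speeds differ by $O(d^2\mathcal E)=o(d^{-2})$, so both particles reflect or both refract. Their outgoing speeds differ by $O(d^3\mathcal E)=o(1/d)$, so the numerical particle has no second event in the encounter. The other particles feel only the position error. Thus the encounter multiplies $\mathcal E$ by $O(d^3)$.

Induction over the $O(d)$ encounters gives a final error $d^{O(d)}\epsilon$. If $C_1$ is large enough, the condition $\mathcal E\le d^{-10}$ holds at every stage. ∎

**Corollary.** *Fix $r\ge2$ and $0<\delta\le\frac12$. For large $d$, the number of queries needed to achieve error $d^{1/2-\delta}$ with probability $\frac12$, from a stationary start and for every $f\in\mathcal F$, lies between $\exp(d^{c})$ and $\exp(Cd\log d)$, where $c=c(r,\delta)>0$.*

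*Proof.* Apply Theorem 1 with $N=\lfloor\exp(d^{\delta/(2A)})\rfloor$, and Theorem 2 with $L=\lceil d^{C_1d}\rceil$. ∎

## 7 Conclusion

Adding one unit step per coordinate raises the worst-case cost of following a typical Hamiltonian trajectory to unit accuracy from $O(\sqrt d)$ queries to $\exp(d^{\Theta(1)})$. Higher order, adaptivity and randomization can improve on RHMC only within this exponential range. Acceptance is far cheaper than accuracy. With $d^2$ steps, RHMC accepts with probability $1-O(1/d)$, while on some targets its proposal is $\sqrt d/\operatorname{polylog}(d)$ away from the true endpoint.

Our exponents are far from optimized, and the result is asymptotic. It gives no lower bound for sampling from the target. The hidden bumps use the fact that only finitely many derivatives are bounded, so the theorem does not apply to piecewise Gaussian targets. The amplification uses refraction, and we leave open whether hard walls alone have the same effect.
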